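# The Steering Cost of Frozen Guidance Tracks Information Gain up to Landau Noise, and in the Worst Case No Better

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Bayesian experimental design can be run with one pretrained diffusion prior by treating the steering cost of likelihood guidance as a surrogate for expected information gain (EIG). We determine how accurate this surrogate can be made when the guidance is *frozen*, meaning that it sees the candidate experiment and its prospective outcome but no earlier observation. Diffusion posterior sampling with an unconditional denoiser is of this kind. We compute the cost with exact posterior expectations and allow a constant offset. Over problems with a compactly supported prior and an EIG that is continuous in the belief, the minimax probability of landing within δ nats of the EIG is exactly the largest mass that the Landau distribution gives to an interval of length 2δ. In particular, there is a linear Gaussian problem on which every frozen guidance misses by more than one nat with probability above 0.59. A randomized guidance approaches the minimax value. The lower bound holds for every score that is linear in the posterior, so it also shows that the stable projection used in entropy sketching has the optimal worst-case error for a single such score.

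## 1 Introduction

Bayesian optimal experimental design (BOED) ranks experiments by their expected information gain. The ranking must be recomputed after each measurement, which is expensive when the prior is a generative model. Anonymous (2026) proposes to read the EIG off a guided diffusion sampler. By the MINDE identity (Franzese et al., 2024), information gain is the integrated squared norm of the exact guidance, up to a terminal residual. Substituting the guidance of diffusion posterior sampling (DPS; Chung et al., 2023) gives a computable *steering cost*. Theorem 3 of that paper bounds its error in probability by a guidance discrepancy $\varepsilon_{\rm DPS}$, terminal residuals and a Monte Carlo term.

This suggests improving the method by improving the guidance. We ask how far that can go while keeping the method's main attraction, a single model reused in every round. In that method the history determines where the guidance is evaluated, but the field being evaluated never changes. We call any such field frozen.

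A frozen steering cost turns out to be linear in the current belief, whereas the EIG is concave. This rules out accuracy in mean, but it does not settle accuracy in probability. Indeed, Clifford and Cosma (2013) showed that a heavy-tailed random linear functional of a probability vector equals its entropy plus a Landau-distributed error. We prove that, in the worst case, no linear functional has a more concentrated error. Appendix A compares our results with earlier work.

Our contributions, all for exact posterior sampling, are:

- **Linearity.** A frozen steering cost with finite prior value is a martingale under every design policy. This gives a lower bound on $\varepsilon_{\rm DPS}$ and an example in which DPS scoring gains at most one bit from $K$ measurements, while greedy EIG gains $\Omega(K)$.
- **A sharp lower bound.** On a linear Gaussian problem in sufficiently high dimension, the error of any frozen guidance is at best about as concentrated as the Landau law at all but $O(\sqrt K)$ of $K$ steps. This is our main result.
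- **A matching guidance.** For a compactly supported prior and a continuous EIG, a randomized frozen guidance has error arbitrarily close to Landau at every belief.

## 2 Problem Formulation

### 2.1 BOED

The parameter $\theta\in\mathbb R^D$ has prior $\pi$. A design $\xi$ yields an observation with density $p(y\mid\theta,\xi)$ relative to a σ-finite measure $\nu$. Observations are conditionally independent given $\theta$ and the designs. After $k$ measurements the history is $H_k$ and the belief is $\mu_k=p(\cdot\mid H_k)$.

Let $I(\mu,\xi)$ be the mutual information, in nats, between $\theta\sim\mu$ and $y\sim p(\cdot\mid\theta,\xi)$. The EIG of a candidate $\xi$ for the next measurement is $I(\mu_k,\xi)$.

We call a candidate *regular* if $\pi$ has compact support $\Theta$ and $\mu\mapsto I(\mu,\xi)$ is finite and weakly continuous on the probability measures on $\Theta$. By dominated convergence, this holds for any likelihood if $\Theta$ is finite. It also holds for a continuous simulator with nondegenerate additive Gaussian noise if $\Theta$ is compact.

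### 2.2 Steering Cost of a Frozen Guidance

We use noise variance as latent time, so $\theta_t=\theta+\sqrt t\,\epsilon$ with $\epsilon\sim\mathcal N(0,\mathbf I)$ and $0<t\le T$.

**Frozen guidance.** A frozen guidance is a measurable field $g(x,t;y,\xi)\in\mathbb R^D$. It may be built with full knowledge of the prior and likelihood. It may also depend on a random seed that is independent of the history. Its steering cost is

$$J_g(\mu,\xi)=\frac12\,\mathbb E_y\int_0^T\mathbb E_{\theta_t\sim q_t}\|g(\theta_t,t;y,\xi)\|^2\,dt. \tag{1}$$

Here $y$ follows the predictive law under $\mu$, and $q_t$ is the noised version of the exact update of $\mu$ by $y$.

Sections 3.2 and 3.4 of Anonymous (2026) use $g=\nabla_x\log p(y\mid\hat\theta_0(x,t),\xi)$, where $\hat\theta_0$ is the unconditional denoiser. This field is frozen, and (1) is the population value of their estimator when posterior sampling is exact. The exact guidance $g^\star=\nabla_x\log p_t(y\mid x,H_k,\xi)$ is in general not frozen. The MINDE identity says that its cost is $I(\mu_k,\xi)-\mathcal R_T$, with $\mathcal R_T\ge0$.

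A shift common to all candidates does not affect the design. We therefore allow an offset $c\in\mathbb R$, chosen together with $g$, and study the error

$$\mathcal E(\mu,\xi)=J_g(\mu,\xi)-c-I(\mu,\xi).$$

**The Landau law.** A Landau variable $\Lambda$ is the maximally skewed 1-stable variable with

$$\log\mathbb Ee^{\mathrm is\Lambda}=\int_0^\infty\big(e^{\mathrm isx}-1-\mathrm isx\mathbf 1_{x\le1}\big)\frac{dx}{x^2}. \tag{2}$$

Its characteristic function has modulus $e^{-\pi|s|/2}$, so its density is at most $2/\pi^2$. A *test function* is a compactly supported Lipschitz function $u:\mathbb R\to[0,1]$, with $u(\infty)=0$. Define

$$Q(u)=\sup_m\mathbb E\,u(\Lambda-m),\qquad Q_\delta=\sup_m\mathbb P(|\Lambda-m|\le\delta)\le\frac{4\delta}{\pi^2}.$$

## 3 Error Analysis

### 3.1 Linearity in the Belief

**Proposition 1.** *Let $g$ be a deterministic frozen guidance, and let $\phi_\xi(\theta)=J_g(\delta_\theta,\xi)$ be its cost at a point mass. Then*

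$$J_g(\mu,\xi)=\int\phi_\xi\,d\mu. \tag{3}$$

*If $J_g(\pi,\xi)<\infty$, then $J_g(\mu_k,\xi)$ is a martingale in $k$ under every design policy. If also the MINDE identity applies, the discrepancy $\varepsilon_k^2=\mathbb E_y\int_0^T\mathbb E_{q_t}\|g^\star-g\|^2dt$ at belief $\mu_k$ satisfies*

$$\sqrt{\mathbb E\,\varepsilon_k^2}\ \ge\ \sqrt{2J_g(\pi,\xi)}-\sqrt{2\,\mathbb E\,I(\mu_k,\xi)}. \tag{4}$$

The proof is in Appendix B. For DPS, $\varepsilon_k$ is the quantity $\varepsilon_{\rm DPS}$ in the earlier error bound. By (4), it becomes at least as large as the guidance itself as the candidate's information is used up.

### 3.2 The Lower Bound

In the *one-hot problem*, $\theta$ is uniform on the basis vectors $e_1,\dots,e_N$ of $\mathbb R^N$. A design is a gain $\xi>0$, and

$$y=\xi\theta+n,\qquad n\sim\mathcal N(0,\mathbf I_N).$$

The candidate to be scored is $\xi^\star=\sqrt{8\log N}$.

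**Theorem 2 (Landau lower bound).** *For every test function $u$ and $\eta\in(0,1)$ there is a constant $C$ such that the following hold in the one-hot problem, for every $K$ and all $N\ge N_0(u,\eta,K)$.*

*(a) Suppose all past designs equal $1$. For every deterministic frozen guidance and offset,*

$$\mathbb E\,u\big(\mathcal E(\mu_k,\xi^\star)\big)\le Q(u)+\eta$$

*for all but at most $C\sqrt K$ steps $k\in\{1,\dots,K\}$.*

*(b) Suppose the history is one measurement with gain $\sqrt k$, where $k$ is uniform on $\{1,\dots,K\}$. For every frozen guidance and offset, possibly random,*

$$\mathbb E\,u\big(\mathcal E(\mu_1,\xi^\star)\big)\le Q(u)+\eta+C/\sqrt K.$$

*Both parts remain true if $J_g(\mu,\xi^\star)$ is replaced by $\int\phi\,d\mu$ for any real function $\phi$.*

Part (b) involves a single step, so it covers guidances that change with the step index. If the random gain is regarded as part of the first observation, it also covers guidances that are told the past designs.

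Appendix C gives the proof, whose mechanism is as follows. In part (a), the EIG falls by about half a nat per step. The score behaves like a sum of independent lognormal martingales, so its mean cannot fall. Its typical value can fall only by moving mass into rare large terms. Falling at the required speed needs terms of size $x$ to occur with intensity at least $dx/x^2$. Those terms add up to an independent Landau component of the error.

### 3.3 A Matching Guidance

**Theorem 3 (Attainment).** *Let $\xi$ be regular, $\eta\in(0,1)$ and $c=2\log(8/\eta)$. There is a random frozen guidance such that, for every belief $\mu$ on $\Theta$, some Landau variable $\Lambda_\mu$ determined by the seed satisfies*

$$\mathbb E\,|\mathcal E(\mu,\xi)-\Lambda_\mu|\le\eta.$$

Appendix D gives the construction. Call a design problem, together with a law for the history and a regular candidate, a *scenario*.

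**Corollary 4 (Exact minimax value).** *For every $\delta>0$,*

$$\inf_{\text{scenarios}}\ \sup_{\text{frozen }g,\ c}\ \mathbb P(|\mathcal E|\le\delta)=Q_\delta.$$

*Proof.* For the bound from above, choose a test function $u\ge\mathbf 1_{[-\delta,\delta]}$ supported in $[-\delta-\eta,\delta+\eta]$. Then $Q(u)\le Q_\delta+4\eta/\pi^2$. Apply Theorem 2(b) with $K$ large, and let $\eta\to0$.

For the bound from below, add $m$ to the offset in Theorem 3. Markov's inequality gives

$$\mathbb P(|\mathcal E|\le\delta)\ge\mathbb P(|\Lambda-m|\le\delta-\sqrt\eta)-\sqrt\eta$$

for every law of the history. Let $\eta\to0$ and optimize over $m$. ∎

Since $1-Q_1\ge1-4/\pi^2>0.59$, some one-hot problem makes every frozen guidance miss by more than a nat with probability above $0.59$.

### 3.4 Monte Carlo Estimation

The practical estimator draws $M$ parameters from the belief, one outcome for each, and $S$ updated posterior samples per outcome. It then averages $\|g\|^2$ over noised copies of those samples. Moderate budgets cannot evade the lower bound.

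**Proposition 5.** *In the setting of Theorem 2(b), let $\widehat J$ be this estimator with exact posterior samples, direct noising and $M,S\le N^{1/3}$. For fixed $K$ and $\delta$, as $N\to\infty$,*

$$\mathbb P\big(|\widehat J-c-I(\mu_1,\xi^\star)|\le\delta\big)\le\frac{4\delta+5}{K}+o(1),$$

*uniformly over frozen guidances and offsets.*

The proof is in Appendix E.

## 4 Worked Example: Sequential Sensor Selection

We now show what linearity does to the designs chosen with DPS. Let $\theta$ be uniform on $\{\pm1\}^{K+1}$. A sensor $(i,\beta)$ returns $y=\beta\theta_i+n$ with $n\sim\mathcal N(0,1)$. The pool contains $K$ sensors on coordinate 1, with distinct gains in $(1,2]$, and one unit-gain sensor on each other coordinate. A sensor is removed once used.

The exact denoiser is $m_t(x)=\tanh(x/t)$ in each coordinate, so the DPS guidance is $\beta m_t'(x_i)\,(y-\beta m_t(x_i))\,e_i$. Its mean squared norm given $\theta$ is

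$$\beta^2\,\mathbb E[m_t'(x_i)^2]+\beta^4\,\mathbb E[m_t'(x_i)^2(\theta_i-m_t(x_i))^2],\qquad x_i\sim\mathcal N(\theta_i,t).$$

By sign symmetry, this does not depend on $\theta$. It is integrable in $t$, because $\mathbb E[m_t'(x_i)^2]\le4t^{-2}e^{-1/(2t)}$. By (3), the cost equals $A_1\beta^2+A_2\beta^4$ at *every* belief, for constants $A_1,A_2>0$.

Maximizing the steering cost therefore spends all $K$ rounds on coordinate 1 and gains at most $\log2$ nats. Greedy EIG always has an unmeasured coordinate available, so it gains at least $K\cdot I(\theta_1;\theta_1+n)$ nats in expectation. The failure occurs with an exact denoiser, exact posterior samples and no Monte Carlo error.

## 5 Discussion

**What can be improved.** Reweighting the DPS term, adding covariance corrections from the prior and learning a new field offline all leave the guidance frozen. Averaging several frozen costs gives another frozen cost. With exact sampling and a linear use of the cost, passing the bound of Corollary 4 requires a guidance that depends on the history. Alternatively, several costs can be combined nonlinearly, as in the log-mean estimator of Clifford and Cosma (2013).

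**Ranking.** Apply Theorem 3 to two candidates with independent seeds. The difference of their Landau errors is Cauchy with scale $\pi$. As $\eta\to0$, candidates whose EIGs differ by $\Delta$ are misordered with probability tending to $\pi^{-1}\arctan(\pi/\Delta)\le1/\Delta$. We do not claim that this is optimal for ranking.

**Limitations.** The lower bound concerns worst-case additive error. In the hard instance the EIG is about $\log N$, so one nat is a small relative error. We do not treat inexact samplers, or finite Monte Carlo budgets beyond those of Proposition 5. The guidance of Theorem 3 establishes sharpness only: it is heavy-tailed and is not meant for posterior sampling.

## A Related Work

**Guidance and information.** Franzese et al. (2024) and Meng (2026) relate information to the energy of the exact guidance. Delgadino et al. (2026) analyze the sampling bias of DPS. Anonymous (2026) gives an upper bound on the EIG error of the DPS cost. None of these bounds that error from below over a class of guidances.

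**Linear functionals and entropy.** The closest result is Lemma 2.2 of Clifford and Cosma (2013): projecting a probability vector onto independent Landau variables gives its entropy plus Landau noise, up to sign conventions. Theorem 3 extends their idea to mutual information with general likelihoods and realizes it as a steering cost. It uses a Poisson process of the kind used by Li and El Gamal (2018).

Clifford and Cosma study efficiency within their own sketch, and Pettie and Wang (2024) build sketches from general Lévy processes. Frongillo and Kash (2021) study exact elicitation of entropy. We know of no earlier result that identifies the optimal error law over all linear functionals. The EIG in Theorem 2 equals the posterior entropy up to $o(1)$, so that theorem supplies this converse for entropy too.

**Proof ingredients.** Lemma 6 is a weighted form of the stable limit for sums of random exponentials (Ben Arous et al., 2005). Poisson processes with exponential intensity are known to describe the leading edge of independent particles (Ruzmaikina and Aizenman, 2005), which motivates our argument. Proposition 5 is a birthday argument in the style of McAllester and Stratos (2020).

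## B Derivation of Proposition 1

Draw $y$ from the predictive law and then $\theta$ from the updated posterior. By Bayes' rule, the pair has law $\mu(d\theta)\,p(y\mid\theta,\xi)\,\nu(dy)$. The field $g$ does not depend on $\mu$, so Tonelli's theorem gives (3). Hence $J_g(\mu_k,\xi)=\mathbb E[\phi_\xi(\theta)\mid H_k]$, which is a martingale.

Now take $L^2$ norms over $(H_k,y,t,\theta_t)$. The martingale property gives $\|g\|^2=2J_g(\pi,\xi)$. The MINDE identity gives $\|g^\star\|^2\le2\,\mathbb EI(\mu_k,\xi)$. The triangle inequality yields (4). ∎

## C Proofs for the Lower Bound

### C.1 Sums of Lognormal Variables

Fix finitely many nonzero reals $x_j$ and independent standard Gaussians $Z_j$. For $\tau\ge1$, put

$$X_j=x_je^{\sqrt\tau Z_j-\tau/2},\qquad Y_\tau=\sum_jX_j,$$

$$\alpha_j(\tau)=\frac12-\frac{\log|x_j|}{\tau},\qquad q_j(\tau)=\frac{e^{-\tau\alpha_j^2/2}}{\sqrt{2\pi\tau}}.$$

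Then $\log|X_j|\sim\mathcal N(-\tau\alpha_j,\tau)$, and its density $\rho_j$ has $\rho_j(0)=q_j$. The density of $|X_j|$ is

$$f_j(x)=q_j\,x^{-1-\alpha_j}e^{-(\log x)^2/(2\tau)}\le q_j\,x^{-1-\alpha_j}. \tag{5}$$

Let $h(x)=\max(-1,\min(x,1))$ and $b(\tau)=\sum_j\mathbb Eh(X_j)$. No constant below depends on the family $(x_j)$ or on its size.

**Lemma 6 (A Landau component).** *For a test function $u$ and $\eta>0$ there are $\gamma\in(0,1/8]$ and $\tau_0$ with the following property. If $\tau\ge\tau_0$ and*

$$\sum_{j:\ x_j>0,\ |\alpha_j(\tau)-1|\le2\gamma}q_j(\tau)\ \ge\ 1-\gamma, \tag{6}$$

*then $\mathbb Eu(Y_\tau-m)\le Q(u)+\eta$ for every $m$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\gamma\to0$ and $\tau\to\infty$. Since $q_j\le\tau^{-1/2}$, we can choose subsets $A$ of the indices in (6) with $\sum_Aq_j\to1$ and $\sum_Aq_j\le2$. By (5), $\sum_Af_j(x)\to x^{-2}$ pointwise, and this sum is at most $2\max(x^{-7/4},x^{-9/4})$.

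Fix $s$, and set $z_j=\mathbb Ee^{\mathrm isX_j}-1$ and $a=\sum_A\mathbb E[X_j;X_j\le1]$. By dominated convergence, $\sum_Az_j-\mathrm isa$ tends to the right side of (2). Also $|z_j|\le|s|x_j$, and since $\alpha_j\in[3/4,5/4]$,

$$x_j^2/q_j=\sqrt{2\pi\tau}\,e^{-\tau(2\alpha_j-1-\alpha_j^2/2)}\le\sqrt{2\pi\tau}\,e^{-\tau/5}.$$

Thus $\sum_A|z_j|^2\to0$ and $\prod_A(1+z_j)=\exp(\sum_Az_j+o(1))$. It follows that $\sum_AX_j-a$ converges in law to $\Lambda$.

The translates of $u$ are uniformly bounded and uniformly Lipschitz, so $\sup_m\mathbb Eu(\sum_AX_j-m)\to Q(u)$. Conditioning on the terms outside $A$ gives $\sup_m\mathbb Eu(Y_\tau-m)\le Q(u)+o(1)$, a contradiction. ∎

**Lemma 7 (Concentration fixes the location).** *For $\ell,\eta>0$ there is $B$ such that, whenever $\tau\ge1$ and $\mathbb P(|Y_\tau-m|\le\ell)\ge\eta$,*

$$\sum_j\mathbb P(|X_j|>1)\le B,\qquad\sum_jq_j\le B,\qquad|b(\tau)-m|\le B. \tag{7}$$

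*Proof.* We use the concentration inequality of Esseen (1968). For independent variables $X_j$ with independent copies $X_j'$, and an absolute constant $C_0$,

$$\sup_m\mathbb P\Big(\Big|\sum_jX_j-m\Big|\le\tfrac12\Big)\le C_0\Big(\sum_j\mathbb E\min\{(X_j-X_j')^2,1\}\Big)^{-1/2}.$$

Under our hypothesis, the sum on the right is therefore at most $C_0^2(2\ell+1)^2/\eta^2$.

On the event $\{Z_j\ge0,\ Z_j'\le-1\}$ we have $|X_j-X_j'|\ge|X_j|/2$. Since $|X_j|$ increases with $Z_j$,

$$\mathbb E\min\{(X_j-X_j')^2,1\}\ge\tfrac18\Phi(-1)\,\mathbb E\min\{X_j^2,1\},$$

where $\Phi$ is the standard normal distribution function. Hence $\sum_j\mathbb E\min\{X_j^2,1\}\le B_1$ for some $B_1=B_1(\ell,\eta)$. This gives the first bound in (7).

For $0\le v\le1$ we have $\rho_j(z+v)+\rho_j(z-v)\ge2e^{-1/2}\rho_j(z)\ge\rho_j(z)$. Integrating over $v$ gives

$$\rho_j(z)\le\mathbb P\big(\big|\log|X_j|-z\big|\le1\big). \tag{8}$$

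At $z=0$ this yields $q_j\le e^2\,\mathbb E\min\{X_j^2,1\}$, and so the second bound.

Let $R=\max(e,8\ell B_1/\eta)$. By (8), $f_j(x)\le\mathbb P(|X_j|>1)/R$ for $x>R$. Conditioning on all terms but the $j$th and summing over $j$ gives

$$\mathbb P\big(|Y_\tau-m|\le\ell,\ \max_j|X_j|>R\big)\le2\ell B_1/R\le\eta/4.$$

By Chebyshev's inequality, $|\sum_jh(X_j)-b(\tau)|>2\sqrt{B_1/\eta}$ has probability at most $\eta/4$. By Markov's inequality, so does $\#\{j:|X_j|>1\}>4B_1/\eta$.

Some outcome with $|Y_\tau-m|\le\ell$ thus avoids all three events. At that outcome $|Y_\tau-\sum_jh(X_j)|\le4RB_1/\eta$. Therefore

$$|b(\tau)-m|\le\ell+2\sqrt{B_1/\eta}+4RB_1/\eta.\qquad∎$$

**Proposition 8.** *For a test function $u$ and $\eta>0$ there is $C$ such that, for every family $(x_j)$ and every $K$, at most $C\sqrt K$ integers $\tau\in[1,K]$ satisfy*

$$\mathbb Eu(Y_\tau+\tau/2)>Q(u)+\eta. \tag{9}$$

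*Proof.* Take $\gamma$ and $\tau_0$ from Lemma 6, enlarging $\tau_0$ so that $\tau_0\ge4/\gamma$. Let $u$ be supported in $[-\ell,\ell]$, and take $B$ from Lemma 7. Call $\tau\ge\tau_0$ *exceptional* if (9) holds. At such a time (6) fails, and (7) holds with $m=-\tau/2$.

Let $\tau_1<\tau_2$ be exceptional, with $\Delta=\tau_2-\tau_1\le\sqrt{\gamma\tau_1}$. We will bound $\Delta$ by a constant. By (7),

$$b(\tau_1)-b(\tau_2)\ge\Delta/2-2B. \tag{10}$$

For $\tau\in[\tau_1,\tau_2]$ we have

$$\alpha_j(\tau)-\tfrac12=\big(\alpha_j(\tau_1)-\tfrac12\big)\frac{\tau_1}{\tau},\qquad 1-\frac\gamma2\le\frac{\tau_1}{\tau}\le1.$$

We split the indices into three classes and bound the contribution of each to the left side of (10).

**Step 1 (Large terms: $\alpha_j(\tau_1)<1-\gamma$).** Here $\alpha_j(\tau)\le1-\gamma$ throughout the interval. By (5),

$$\mathbb E|h(X_j)|\le\mathbb P(|X_j|>1)+q_j\int_0^1x^{-\alpha_j}dx\le\mathbb P(|X_j|>1)+q_j/\gamma.$$

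Using (7) at both endpoints, this class contributes at most $2B+2B/\gamma$.

**Step 2 (Small terms: $\alpha_j(\tau_1)>1+\gamma$).** Here $\alpha_j(\tau)\ge1+\gamma/2$ throughout. Since $\mathbb EX_j=x_j$,

$$|\mathbb Eh(X_j)-x_j|\le q_j\int_1^\infty x^{-\alpha_j}dx\le2q_j/\gamma.$$

The constants $x_j$ cancel between the endpoints, so this class contributes at most $4B/\gamma$.

**Step 3 (Critical terms: $|\alpha_j(\tau_1)-1|\le\gamma$).** Here $|\alpha_j(\tau)-1|\le2\gamma$ throughout. With $d=\sqrt\tau\,\alpha_j$,

$$\mathbb E\min\{|X_j|,1\}=|x_j|\,\Phi(d-\sqrt\tau)+\Phi(-d),\qquad|x_j|\,\Phi'(d-\sqrt\tau)=\Phi'(d).$$

Differentiating gives $\frac{d}{d\tau}\mathbb E\min\{|X_j|,1\}=-q_j/2$. Critical terms with $x_j<0$ therefore contribute at most $0$. Those with $x_j>0$ contribute $\frac12\int_{\tau_1}^{\tau_2}G(\tau)\,d\tau$, where $G$ is the sum of their $q_j$.

Because (6) fails at both endpoints, $G(\tau_1),G(\tau_2)<1-\gamma$. Between the endpoints,

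$$(\log q_j)''=\frac1{2\tau^2}-\frac{(\alpha_j-1/2)^2}{\tau}\ge-\frac1{\tau_1}.$$

So $\log q_j$ exceeds its chord by at most $\Delta^2/(8\tau_1)\le\gamma/8$. By convexity of the exponential, $q_j$ is at most $e^{\gamma/8}$ times its own chord. Summing over $j$ gives $G\le e^{\gamma/8}(1-\gamma)\le1-\gamma/2$ on the whole interval.

**Step 4 (Counting).** Combining the three classes with (10),

$$\frac\Delta2-2B\le2B+\frac{6B}\gamma+\Big(1-\frac\gamma2\Big)\frac\Delta2,$$

so $\Delta\le40B/\gamma^2$. Each interval $[\tau,\tau+\sqrt{\gamma\tau}]$ with $\tau\ge\tau_0$ thus contains at most $1+40B/\gamma^2$ exceptional integers. The range $[\tau_0,K]$ is covered by $O(\sqrt{K/\gamma})$ such intervals, and at most $\tau_0$ positive integers lie below it. ∎

### C.2 Proof of Theorem 2

Fix $k\le K$. Whether the history consists of $k$ unit-gain measurements or one measurement of gain $\sqrt k$, a sufficient statistic is $V=\sqrt k\,\theta+Z$ with $Z\sim\mathcal N(0,\mathbf I_N)$. The posterior is

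$$\mu(e_j)=\frac{L_j}{NW},\qquad L_j=e^{\sqrt kV_j-k/2},\qquad W=\frac1N\sum_jL_j.$$

**Step 1 (Change of measure).** The law $P$ of $V$ has density $W$ relative to $P_0=\mathcal N(0,\mathbf I_N)$. Under $P_0$, the $L_j$ are i.i.d. with $\mathbb E_0L_j=1$ and $\mathbb E_0L_j\log L_j=k/2$. As $N\to\infty$, $W\to1$ in $L^1(P_0)$, so the total variation distance between $P$ and $P_0$ tends to $0$. By the law of large numbers, the posterior entropy is

$$\operatorname{Ent}(\mu)=\log N+\log W-\frac1{NW}\sum_jL_j\log L_j=\log N-\frac k2+o_P(1).$$

**Step 2 (The candidate's EIG).** Given an outcome $y$ of $\xi^\star$, its largest coordinate identifies $\theta$ except with probability at most $Ne^{-(\xi^\star)^2/4}=1/N$. The gap $\operatorname{Ent}(\mu)-I(\mu,\xi^\star)$ is nonnegative. Its mean is the conditional entropy of $\theta$ given $(V,y)$, which tends to $0$ by Fano's inequality. Hence

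$$I(\mu,\xi^\star)=\log N-k/2-r_N, \tag{11}$$

where $r_N\to0$ in probability under both $P$ and $P_0$.

**Step 3 (The score).** By (3), the cost is $\int\phi\,d\mu$ for a function $\phi$ that does not depend on $k$. If some $\phi(e_j)$ is infinite, the cost is always infinite and the claim is trivial. Otherwise put $x_j=(\phi(e_j)-c-\log N)/N$, and discard any zeros. Then

$$\mathcal E(\mu,\xi^\star)=\frac1W\sum_jx_jL_j+\frac k2+r_N.$$

Under $P_0$, the sum $\sum_jx_jL_j$ has the law of $Y_k$.

Since $u$ is Lipschitz with compact support,

$$\sup_{z\in\mathbb R}\big|u(z/w+k/2+r)-u(z+k/2)\big|\to0\qquad\text{as }(w,r)\to(1,0).$$

Neither $W$ nor $r_N$ depends on $\phi$ or $c$. For all large $N$, uniformly in $\phi$, $c$ and $k\le K$, we therefore have

$$\mathbb E\,u\big(\mathcal E(\mu,\xi^\star)\big)\le\mathbb E\,u(Y_k+k/2)+\eta/2.$$

Proposition 8, applied with $\eta/2$, proves (a). For (b), condition on the seed, average over $k$, and use $u\le1$ at the exceptional values. No step used the sign of $\phi$ or its origin as a steering cost. ∎

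## D Proofs for the Matching Guidance

Fix $\xi$ and drop it from the notation. The seed is a Poisson process $\{(y_j,\Gamma_j)\}$ with intensity $\nu\otimes\mathrm{Leb}_{(0,\infty)}$. For $c\ge0$, define

$$\psi(\theta)=\sum_j\frac{p(y_j\mid\theta)}{\Gamma_j}\,\mathbf 1\Big\{\frac{p(y_j\mid\theta)}{\Gamma_j}\ge e^{-c}\Big\}\ \ge 0.$$

For each $\theta$, the expected number of nonzero terms is $e^c$, so $\psi(\theta)$ is almost surely finite. Reset $\psi$ to $0$ wherever it is infinite. By Fubini's theorem, this almost surely leaves $\int\psi\,d\mu$ unchanged for each fixed $\mu$.

**Lemma 9.** *For every $\mu$ with $I(\mu)<\infty$ there is a Landau variable $\Lambda$, determined by the seed, with*

$$\mathbb E\,\Big|\int\psi\,d\mu-c-I(\mu)-\Lambda\Big|\le4e^{-c/2}.$$

*Proof.* Let $\bar p(y)=\int p(y\mid\theta)\,\mu(d\theta)$. Points with $\bar p(y_j)=0$ contribute nothing. For the others, put $x_j=\bar p(y_j)/\Gamma_j$. By the mapping theorem, $\{(y_j,x_j)\}$ is a Poisson process with intensity $\bar p(y)\,\nu(dy)\,x^{-2}dx$. Write $\widetilde\sum$ for a compensated Poisson sum. By (2),

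$$\Lambda=\sum_{x_j>1}x_j+\widetilde{\sum_{x_j\le1}}x_j$$

is a Landau variable.

Under the joint law of $(\theta,y)$, let $\iota=\log\big(p(y\mid\theta)/\bar p(y)\big)$. Then $\mathbb E\iota=I(\mu)$ and $\mathbb E[e^{-\iota}\mid y]\le1$. Markov's inequality gives

$$r(x,y):=\mathbb P(xe^\iota<e^{-c}\mid y)\le\min\{1,e^{-c}/x\}.$$

Set $r_j=r(x_j,y_j)$. Tonelli's theorem and Bayes' rule give $\int\psi\,d\mu=\sum_jx_j(1-r_j)$. The terms with $x_j\le1$ have total mean

$$\int_0^1\mathbb P(xe^\iota\ge e^{-c})\,\frac{dx}x=\mathbb E(\iota+c)_+=I(\mu)+c+\mathbb E(\iota+c)_-.$$

Consequently,

$$\int\psi\,d\mu-c-I(\mu)-\Lambda=\mathbb E(\iota+c)_--\sum_{x_j>1}x_jr_j-\widetilde{\sum_{x_j\le1}}x_jr_j.$$

The first term is at most $\int_0^\infty e^{-c-v}dv=e^{-c}$. The second is a nonnegative sum with mean at most $e^{-c}\int_1^\infty x^{-2}dx=e^{-c}$. The third has mean zero and variance at most $\int_0^\infty\min\{1,e^{-c}/x\}^2dx=2e^{-c}$. Finally, $2e^{-c}+\sqrt2\,e^{-c/2}\le4e^{-c/2}$. ∎

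*Proof of Theorem 3.* Let $\Pi:\mathbb R^D\to\Theta$ be a measurable nearest-point map. For $0<t_0\le T$, set

$$g(x,t;y,\xi)=\sqrt{2\psi(\Pi x)/t_0}\;\mathbf 1\{t\le t_0\}\;e_1.$$

Then $J_g(\mu,\xi)=\int\psi\,d\tilde\mu$, where $\tilde\mu$ is the law of $\Pi(\theta+\sqrt t\,\epsilon)$ for $\theta\sim\mu$ and $t$ uniform on $(0,t_0)$.

Since $\|\Pi x-\theta\|\le2\|x-\theta\|$ for $\theta\in\Theta$, the Wasserstein distance satisfies $W_1(\mu,\tilde\mu)\le2\sqrt{Dt_0}$. The probability measures on $\Theta$ form a compact space under $W_1$, so regularity makes $I$ uniformly continuous there. Choose $t_0$ so that $|I(\tilde\mu)-I(\mu)|\le\eta/2$ for all $\mu$. Now apply Lemma 9 to $\tilde\mu$, noting that $4e^{-c/2}=\eta/2$. ∎

## E Proof of Proposition 5

Fix $k\le K$ and use the notation of Appendix C.2. The probability that two of the $M$ outer parameter samples coincide is at most

$$P(W<\tfrac12)+\binom M2\,\mathbb E_0\Big[W\sum_j\mu(e_j)^2;\ W\ge\tfrac12\Big]\le o(1)+\frac{M^2e^k}{N}=o(1).$$

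Conditional on being distinct, the samples are uniform over distinct tuples by symmetry, whatever $k$ is.

Each outer sample, and each inner sample paired with the same outcome, has with that outcome the joint law of $(\theta,y)$. Each therefore equals the basis vector given by the outcome's largest coordinate, except with probability at most $1/N$. So all inner samples equal their outer samples, except with probability at most $2MS/N=o(1)$.

It follows that $\widehat J-c$ is within total variation distance $o(1)$ of a variable $U$ whose law does not depend on $k$. By (11), the probability in the proposition is at most

$$\frac1K\sum_{k=1}^K\mathbb P\big(|U-\log N+k/2|\le\delta+1\big)+o(1).$$

For any value of $U$, at most $4\delta+5$ of these events occur. ∎
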